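\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Int}{Int}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\title{Width, Depth, and Spurious Local Minima\\ in Adversarial Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training of a linear least-squares model is a convex problem. \citet{Khoury19} described its loss landscape for one layer, one output, and an $L_2$-adversary, and asked what happens for deep linear networks and for $L_\infty$-adversaries. We study networks of every depth, with $d$ inputs and $k$ outputs, against an adversary bounded in any norm. An architecture is free of spurious local minima for all datasets and radii if and only if every hidden layer has at least $d+k-1$ units. The same width is necessary and sufficient for the class of all convex losses, whereas $\min(d,k)$ suffices for differentiable ones. For a given dataset, one inequality between the widths and the approximate rank of the class means decides whether the zero classifier is a spurious local minimum. It shows that depth alone can create such minima, which is impossible for differentiable convex losses. For binary labels we describe every local minimum, and we determine when adaptive and non-adaptive descent flows started with a small last layer are trapped.

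\textbf{keywords:} adversarial training, deep linear networks, nonsmooth optimization, loss landscape
\end{abstract}

\section{Introduction}

Adversarial training replaces the loss on each sample by the largest loss in a ball of radius $\epsilon$ around that sample \citep{Madry18}. This changes the best model, and it also changes the surface on which an optimization algorithm must search for that model.

\citet[Theorem 5]{Khoury19} analyzed this surface for least-squares linear regression against an $L_2$-adversary. He showed that it is convex and that, except possibly at one radius, it has a unique minimizer. In that setting the choice between adaptive and non-adaptive methods has no effect on the solution. He left open the case of an $L_\infty$-adversary, for which he expected uniqueness to fail, and the case of deep linear networks, for which the objective is neither convex nor smooth.

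Without an adversary, a deep linear network with the squared loss has no \emph{spurious} local minima, meaning local minima that are not global. The proofs of this fact and its generalizations use differentiability, which the adversarial objective lacks. We determine how much width is needed to make up for this. Let $d$ and $k$ be the numbers of inputs and outputs, let $d_1,\ldots,d_{l-1}$ be the hidden widths, and let $h$ be the smallest of them. Our results are as follows.

\begin{itemize}
\item For every norm and every depth, there are no spurious local minima when $h\ge d+k-1$. When $h\le d+k-2$, almost every dataset has spurious local minima for an interval of radii (Corollary~\ref{cor:width}).
\item Let $s\geq 1$ be the smallest rank that the matrix of class means can be given by moving each mean a distance at most $\epsilon$. Apart from at most $k$ radii, some local minimum computes the zero function if and only if
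\[
\sum_{j=1}^{l-1}(d+k-s-d_j)_+\ \ge\ s
\]
(Theorem~\ref{thm:main}). Deficits in different layers add up. As a result, a two-layer network can be free of spurious local minima while a three-layer network of the same width has them (Theorem~\ref{thm:depth}).
\item For binary labels we describe all local minima, for every norm, dataset, radius, and architecture (Theorem~\ref{thm:binary}). We also show that the optimal $L_\infty$-robust predictor is unique for almost every dataset (Theorem~\ref{thm:unique}).
\item For binary labels and a Gaussian initialization with a small last layer, a descent flow either stops at the zero classifier or approaches the optimal loss. The outcome does not depend on the preconditioner. Against an $L_2$-adversary we compute its probability exactly (Theorem~\ref{thm:flow}).
\end{itemize}

\section{Related Work}

The one-layer problem has received much attention since 2019. \citet{Ribeiro23} treat it as a convex program for an arbitrary norm, relate it to ridge regression and the Lasso, and find the radii at which the minimum-norm interpolator or the zero vector is optimal. For binary labels, the threshold $\epsilon_0$ below is the one in their Proposition~3. \citet{Sabelli26} derives the high-dimensional dynamics of stochastic gradient descent for $L_2$-adversarial training of single-index models. These models have no hidden layers. For nonlinear networks, \citet{Gao19} prove convergence of adversarial training under heavy overparameterization. At the other extreme, \citet{Madry18} observed experimentally that small networks trained against a strong adversary end up predicting a fixed class.

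The study of the landscape of linear networks goes back to \citet{Baldi89} and \citet{Kawaguchi16}; see \citet{Lejay26} for a recent treatment of the squared loss. The work closest to ours is that of \citet{Laurent18}. They prove that a differentiable convex loss has no spurious local minima when $h\ge\min(d,k)$. They also give a nondifferentiable convex loss for which a network with one input, one hidden unit, and two outputs has a spurious local minimum. In their example the nearby products fill only a narrow cone, and our constructions build on that mechanism. \citet{Zhang19} proves that for a differentiable convex loss, a deep network has spurious local minima exactly when the two-layer network with the same bottleneck does. From these two papers we borrow the use of rank-one perturbations that preserve the product.

\citet{Nouiehed22} point out that wherever the product map is locally open, local minima of a convex loss are global with no need for differentiability. For two factors, \citet{Behrends17} characterized the points of openness, and the sufficiency of $h\ge d+k-1$ for two layers can be deduced from his criterion. Applying it one layer at a time does not give the same bound for deeper networks, because a hidden width then takes the place of $d$ or $k$. We are not aware of an earlier sharp width for nonsmooth convex losses at arbitrary depth, or of an earlier description of the local minima of adversarially trained deep linear networks.

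\section{Adversarial Training Creates Spurious Local Minima in Narrow Networks}

Section~\ref{sec:objective} defines the objective and Section~\ref{sec:landscape} states the main theorem. Sections~\ref{sec:depth} and~\ref{sec:binary} treat two settings in which we can account for all spurious local minima. Proofs are in Appendix~\ref{sec:proofs}.

\subsection{The Objective for a Deep Linear Network}
\label{sec:objective}

Let $X\in\R^{n\times d}$ and $Y\in\R^{n\times k}$ have rows $x_i^\top$ and $y_i^\top$. The labels are either \emph{binary}, meaning $k=1$ and $Y=y\in\{\pm1\}^n$, or \emph{one-hot}, with each of the $k$ classes present. Fix a norm $\|\cdot\|$ on $\R^d$ with dual norm $\|\cdot\|_*$, and a radius $\epsilon>0$. The adversarial loss of $W\in\R^{d\times k}$ is
\begin{equation}
\cL(W)=\frac12\sum_{i=1}^n\ \max_{\|\delta\|\le\epsilon}\ \|W^\top(x_i+\delta)-y_i\|_2^2 .
\end{equation}
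It is convex, since it is a sum of maxima of convex functions.

A network of depth $l\ge2$ has parameters $\theta=(W_1,\ldots,W_l)$ with $W_j\in\R^{d_{j-1}\times d_j}$, where $d_0=d$ and $d_l=k$. We write
\[
\pi(\theta)=W_1\cdots W_l,\qquad P_j=W_1\cdots W_j,\qquad S_j=W_{j+1}\cdots W_l,\qquad h=\min_{0<j<l}d_j\ \geq 1,
\]
with $P_0=I_d$ and $S_l=I_k$. The training objective is $\cL\circ\pi$, and ``local minimum'' refers to this function unless we say otherwise. We call $\theta$ \emph{collapsed} if $\pi(\theta)=0$.

For one-hot labels, let $n_c$ and $\mu_c$ be the size and the mean of class $c$. For binary labels, let $n_1=n$ and $\mu_1=X^\top y/n$. Let $M\in\R^{d\times k}$ have columns $\mu_c$. Expanding the square gives
\begin{equation}
\label{equ:expansion}
\cL(W)=\cL(0)+\sum_{c=1}^k n_c\bigl(\epsilon\|w_c\|_*-\langle\mu_c,w_c\rangle\bigr)+O(\|W\|_F^2),
\end{equation}
where $w_c$ is column $c$ of $W$ and the remainder is nonnegative. Hence $W=0$ minimizes $\cL$ exactly when
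\[
\epsilon\ \ge\ \epsilon_0:=\max_c\|\mu_c\|.
\]

\subsection{The Local Minima of the Loss Landscape}
\label{sec:landscape}

The data enter our main theorem through the \emph{approximate rank} of the class means,
\[
s_\epsilon=\min\bigl\{\rank Z:\ Z\in\R^{d\times k},\ \|z_c-\mu_c\|\le\epsilon\text{ for every column }z_c\bigr\}.
\]
This integer is nonincreasing in $\epsilon$. It equals $\rank M$ at $\epsilon=0$ and is positive exactly when $\epsilon<\epsilon_0$. Call $\epsilon$ \emph{regular} if $s_{\epsilon'}=s_\epsilon$ for some $0\le\epsilon'<\epsilon$. All but at most $\rank M$ positive radii are regular.

The architecture enters through its \emph{width deficit}
\[
D(t)=\sum_{j=1}^{l-1}(d+k-t-d_j)_+,\qquad\text{where } (u)_+=\max(u,0).
\]

\begin{theorem}
\label{thm:main}
The following hold for every norm, dataset, and architecture.
\begin{enumerate}
\item Let $\theta$ be a local minimum, and let $W=\pi(\theta)$ have rank $r$. Then some subgradient $G\in\partial\cL(W)$ satisfies
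\[
\rank G\le D(r+\rank G).
\]
In particular, if $h\ge d+k-1-r$, then $W$ minimizes $\cL$ over $\R^{d\times k}$.
\item Let $\epsilon<\epsilon_0$ be regular. A collapsed local minimum exists if and only if $s_\epsilon\le D(s_\epsilon)$. Every collapsed local minimum is spurious.
\end{enumerate}
\end{theorem}

The proof of the first part moves $\theta$ slightly, keeping its product fixed, until the ranks of the $P_j$ are as large as possible. The optimality conditions then limit how much rank can be lost at each layer. For the second part we split a subgradient at the origin into $s_\epsilon$ terms of rank one. We block each term with a hidden layer whose units are all occupied by other directions. The two counts agree exactly.

\begin{cor}
\label{cor:width}
If $h\ge d+k-1$, then no dataset or radius produces a spurious local minimum. If $h\le d+k-2$, then a spurious local minimum exists whenever one column of $M$ has norm greater than $\epsilon$ and all the others have norm less than $\epsilon$.
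\end{cor}

Indeed, in the second case $\epsilon$ is regular, $s_\epsilon=1$, and $D(1)\ge1$. The hypothesis holds for an interval of radii whenever $M\ne0$ has a unique longest column, and hence for almost every $X$.

The first part of Theorem~\ref{thm:main} uses only the convexity of $\cL$. Therefore an architecture is free of spurious local minima for \emph{every} finite convex loss if and only if $h\ge d+k-1$. This is the nonsmooth counterpart of the theorem of \citet{Laurent18}. With the dimensions of CIFAR10, it requires $3081$ units per layer where theirs requires $10$.

\subsection{The Effect of Depth}
\label{sec:depth}

If all hidden layers have width $h$, the criterion for a collapsed local minimum becomes
\[
h\ \le\ d+k-s_\epsilon-\left\lceil\frac{s_\epsilon}{l-1}\right\rceil .
\]
The right side grows from $d+k-2s_\epsilon$ at depth $2$ to $d+k-s_\epsilon-1$ at depth $s_\epsilon+1$. To conclude that depth creates spurious local minima, we must also rule out those that are not collapsed. We do so for a weak $L_2$-adversary.

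\begin{theorem}
\label{thm:depth}
Let $\|\cdot\|=\|\cdot\|_2$, $\rank X=d$, and $\rank M=k$. Let $\widehat W=X^\dagger Y$, and suppose that no residual $\rho_i=\widehat W^\top x_i-y_i$ is orthogonal to an eigenvector of $\Sigma=\widehat W^\top X^\top X\widehat W$. There is an $\epsilon_1>0$, depending only on the data, with the following property. For $0<\epsilon<\epsilon_1$ and every architecture with $h\ge k$, all spurious local minima are collapsed, and one exists if and only if
\[
\sum_{j=1}^{l-1}(d-d_j)_+\ \ge\ k .
\]
\end{theorem}

For an example, take $n=4$, $d=3$, and $k=2$, with the first sample in one class and the remaining three in the other. Let the columns of $X$ be a basis of $\nu^\perp$, where $\nu=(1,1,1,2)^\top/\sqrt7$. Since $\nu$ is not in the column space of $Y$, we have $\rank M=2$. Put $u=Y^\top\nu=(1,4)^\top/\sqrt7$. Then $\rho_i=-\nu_iu$ and $\Sigma=\operatorname{diag}(1,3)-uu^\top$. An eigenvector of $\Sigma$ orthogonal to $u$ would be an eigenvector of $\operatorname{diag}(1,3)$, and neither coordinate axis is orthogonal to $u$. So Theorem~\ref{thm:depth} applies.

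For all small $\epsilon>0$, the network with layer sizes $(3,2,2)$ has no spurious local minimum on this dataset, and the network with layer sizes $(3,2,2,2)$ has one. The reduction to two layers of \citet{Zhang19} therefore fails under an arbitrarily weak adversary.

\subsection{The Local Minima for Binary Labels}
\label{sec:binary}

For binary labels, $\cL\circ\pi$ is the function whose geometry \citet{Khoury19} asked about. Here we need no assumption on the data or the radius. Define the closed convex cone
\[
K=\{v\in\R^d:\ \langle\mu_1,v\rangle\ge\epsilon\|v\|_*\}.
\]
When $\epsilon<\epsilon_0$, its interior is the nonempty set on which the inequality is strict. By Equation~\ref{equ:expansion}, this interior consists of the descent directions of $\cL$ at the origin. We write $\col$ for the column space.

\begin{theorem}
\label{thm:binary}
Let the labels be binary and let the norm be arbitrary.
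\begin{enumerate}
\item If $\epsilon\ge\epsilon_0$, then every local minimum is global.
\item If $\epsilon<\epsilon_0$, then $\theta$ is a spurious local minimum if and only if it is collapsed and some hidden layer $j$ satisfies
\[
\rank P_j=d_j\qquad\text{and}\qquad\col(P_j)\cap K=\{0\}.
\]
Such a $\theta$ exists if and only if $h<d$.
\end{enumerate}
\end{theorem}

One unit per layer is enough to represent every linear predictor. Yet as soon as some predictor improves on zero, any hidden layer narrower than the input produces a spurious local minimum.

\section{The Initialization Decides What Descent Methods Find}

We now ask how much of the conclusion of \citet{Khoury19}, that all reasonable algorithms find the same solution, survives for other norms and for deep networks. The labels are binary throughout this section. Section~\ref{sec:unique} shows that the optimal predictor is usually unique, and Section~\ref{sec:flow} determines when it is reached.

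\subsection{The Uniqueness of the Optimal Predictor}
\label{sec:unique}

\begin{theorem}
\label{thm:unique}
Let the labels be binary.
\begin{enumerate}
\item Suppose that the unit ball of $\|\cdot\|_*$ is strictly convex, as it is for an $L_p$-adversary with $1<p<\infty$. Let $V=\{v: Xv=y,\ \|v\|_*=1/\epsilon\}$. Then $\cL$ is affine on a nondegenerate segment if and only if that segment is contained in $[0,v]$ for some $v\in V$. Moreover, $\cL$ has more than one minimizer if and only if $\epsilon=\epsilon_0$ and $V\ne\emptyset$.
\item Let $\|\cdot\|=\|\cdot\|_\infty$ and fix $\epsilon>0$. For Lebesgue-almost every $X$ and every $y$, the minimizer of $\cL$ is unique and has at most $n$ nonzero entries.
\end{enumerate}
\end{theorem}

The first part extends Khoury's one-layer theorem beyond $L_2$ and decides uniqueness at his exceptional radius. It also amends his count of the segments, as we explain in Appendix~\ref{sec:correction}. The second part adapts the equicorrelation argument of \citet{Tibshirani13} for the Lasso.

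\subsection{The Outcome of a Descent Flow}
\label{sec:flow}

Fix $0<\lambda_-\le\lambda_+$. A \emph{descent flow} is a locally absolutely continuous curve $\theta(t)$, $t\ge0$, that satisfies
\[
\dot\theta=-H(t)\,\zeta,\qquad \zeta=\mathrm{D}\pi(\theta)^\top g,\qquad g\in\partial\cL(\pi(\theta)),\qquad \lambda_-I\preceq H(t)\preceq\lambda_+I
\]
for almost every $t$. Here $\mathrm{D}\pi$ is the Jacobian of $\pi$, and the symmetric matrix $H(t)$ may depend on the history of the curve. The choice $H=I$ gives subgradient flow. Continuous-time Adagrad and RMSprop are included when their preconditioners are clipped to $[\lambda_-,\lambda_+]$.

\begin{theorem}
\label{thm:flow}
Let the labels be binary, let the norm be arbitrary, and let $\epsilon<\epsilon_0$. Draw $W_1,\ldots,W_{l-1}$ independently, each with i.i.d.\ centered Gaussian entries of positive variance, and let $U=\col(P_{l-1})$. Almost surely there is an $\eta>0$ such that every descent flow started from these matrices and any $W_l$ with $\|W_l\|_2<\eta$ behaves as follows.
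\begin{enumerate}
\item If $U\cap K=\{0\}$, the flow stops in finite time at a spurious local minimum.
\item Otherwise $\cL(\pi(\theta(t)))\to\min\cL$.
\end{enumerate}
If $h\ge d$, the first case has probability $0$. If $h<d$ and $\|\cdot\|=\|\cdot\|_2$, it has probability $\Pr[B<(\epsilon/\epsilon_0)^2]$, where $B\sim\operatorname{Beta}\bigl(\frac h2,\frac{d-h}2\bigr)$.
\end{theorem}

The variable $B$ has mean $h/d$ and variance at most $1/(2d)$, which gives a sharp transition.

\begin{cor}
For an $L_2$-adversary, let $d\to\infty$ with $h/d\to\gamma\in(0,1)$ and $\epsilon/\epsilon_0\to\kappa\in(0,1)$. The probability of the first case tends to $1$ if $\gamma<\kappa^2$ and to $0$ if $\gamma>\kappa^2$.
\end{cor}

For instance, suppose that $\epsilon=\epsilon_0/2$. In high dimension, and with a small last layer, training succeeds when $h/d$ is above $1/4$ and collapses when it is below $1/4$, at every depth. Adaptive and non-adaptive flows still agree with each other, but they may agree on the zero classifier.

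\section{Conclusions}

The adversary puts a kink in the loss at the origin, and a narrow hidden layer can turn that kink into a local minimum. Width $d+k-1$ is exactly what is needed to exclude spurious local minima for all data. Below that width, the existence of collapsed local minima is decided by the approximate rank of the class means and the total width deficit.

\paragraph{Local Minima That Are Not Collapsed}
For $k\ge2$ and $h<d+k-1$, outside the setting of Theorem~\ref{thm:depth}, we have only a necessary condition for a local minimum with nonzero product. An exact criterion would require the ranks of subgradients away from the origin. Theorem~\ref{thm:main} also gives no exact criterion at the finitely many irregular radii.

\paragraph{Other Training Regimes}
Theorem~\ref{thm:flow} concerns continuous time and a small last layer, with $\eta$ depending on the data and on the other layers. We do not know whether a fixed step size, minibatch noise, or a large last layer moves the transition.

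\begin{thebibliography}{99}
\bibitem[Baldi and Hornik(1989)]{Baldi89} P.~Baldi and K.~Hornik. Neural networks and principal component analysis: Learning from examples without local minima. \emph{Neural Networks}, 2(1):53--58, 1989.
\bibitem[Behrends(2017)]{Behrends17} E.~Behrends. Where is matrix multiplication locally open? \emph{Linear Algebra and its Applications}, 517, 2017.
\bibitem[Gao et~al.(2019)]{Gao19} R.~Gao, T.~Cai, H.~Li, L.~Wang, C.-J.~Hsieh, and J.~D.~Lee. Convergence of adversarial training in overparametrized neural networks. arXiv:1906.07916, 2019.
\bibitem[Kawaguchi(2016)]{Kawaguchi16} K.~Kawaguchi. Deep learning without poor local minima. In \emph{NeurIPS}, 2016.
\bibitem[Khoury(2019)]{Khoury19} M.~Khoury. Adaptive versus standard descent methods and robustness against adversarial examples. arXiv:1911.03784, 2019.
\bibitem[Laurent and von Brecht(2018)]{Laurent18} T.~Laurent and J.~von Brecht. Deep linear networks with arbitrary loss: All local minima are global. In \emph{ICML}, 2018.
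\bibitem[Lejay et~al.(2026)]{Lejay26} A.~Lejay, L.~Lenotre, and S.~Toubra. On the loss landscape of the linear neural network: Beyond critical points. arXiv:2611.26671, 2026.
\bibitem[Madry et~al.(2018)]{Madry18} A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras, and A.~Vladu. Towards deep learning models resistant to adversarial attacks. In \emph{ICLR}, 2018.
\bibitem[Nouiehed and Razaviyayn(2018)]{Nouiehed22} M.~Nouiehed and M.~Razaviyayn. Learning deep models: Critical points and local openness. arXiv:1803.02968, 2018.
\bibitem[Ribeiro et~al.(2023)]{Ribeiro23} A.~H.~Ribeiro, D.~Zachariah, F.~Bach, and T.~B.~Sch\"on. Regularization properties of adversarially-trained linear regression. In \emph{NeurIPS}, 2023.
\bibitem[Sabelli(2026)]{Sabelli26} F.~Sabelli. Homogenization of $\ell_2$-adversarial training in high-dimensions: Exact dynamics under stochastic gradient descent. arXiv:2607.00207, 2026.
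\bibitem[Tibshirani(2013)]{Tibshirani13} R.~J.~Tibshirani. The lasso problem and uniqueness. \emph{Electronic Journal of Statistics}, 7:1456--1490, 2013.
\bibitem[Zhang(2019)]{Zhang19} L.~Zhang. Depth creates no more spurious local minima. arXiv:1901.09827, 2019.
\end{thebibliography}

\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

We prove three lemmas for an arbitrary convex function $F:\R^{d\times k}\to\R$.

\begin{lemma}
\label{lem:stationary}
If $\theta$ is a local minimum of $F\circ\pi$ and $W=\pi(\theta)$, then some $G\in\partial F(W)$ satisfies $P_{j-1}^\top GS_j^\top=0$ for all $1\le j\le l$.
\end{lemma}

\begin{proof}
The image of $\mathrm{D}\pi(\theta)$ is the subspace $T$ of matrices of the form $\sum_jP_{j-1}E_jS_j$. Since $F$ is locally Lipschitz, the directional derivative of $F\circ\pi$ along $(E_1,\ldots,E_l)$ equals the directional derivative of $F$ along $\sum_jP_{j-1}E_jS_j$. All of these are nonnegative, so by convexity $W$ minimizes $F$ on $W+T$. The optimality condition for a finite convex function on an affine subspace gives $G\in\partial F(W)\cap T^\perp$, and this is the claim.
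\end{proof}

\begin{lemma}
\label{lem:necessary}
If $\theta$ is a local minimum of $F\circ\pi$ and $W=\pi(\theta)$ has rank $r$, then $\partial F(W)$ contains a matrix whose rank $s$ satisfies $s\le D(r+s)$.
\end{lemma}

\begin{proof}
Let $O$ be an open neighborhood of $\theta$ on which $\theta$ is a minimizer. Every point of $O$ with product $W$ is also a local minimum. We may therefore assume that $\theta$ maximizes $\sum_j\rank P_j$ among these points. We claim that for $1\le j\le l-1$,
\begin{equation}
\label{equ:saturated}
\rank P_j<\rank P_{j-1}\quad\Longrightarrow\quad\rank P_j+\rank S_j=d_j+r .
\end{equation}

Let $R$ be the row space of $P_j$, and let $N$ be the space of row vectors $z$ with $zS_j=0$. Since $P_jS_j=W$, we have $\dim(R\cap N)=\rank P_j-r$. Also $\dim N=d_j-\rank S_j$. So if the equality in~(\ref{equ:saturated}) fails, there is a $z\in N\setminus R$. If $\rank P_j<\rank P_{j-1}$, there is a nonzero row vector $x=uP_{j-1}$ with $xW_j=0$.

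Suppose both exist, and replace $W_j$ by $W_j+\tau x^\top z$ for a small $\tau>0$. The product is unchanged because $zS_j=0$. The new partial product $P_j'=P_j+\tau P_{j-1}x^\top z$ satisfies $uP_j'=\tau\|x\|_2^2z$. Its row space thus contains $z$, and consequently contains $R$ as well. Hence $\rank P_j'>\rank P_j$. For small $\tau$ the new point lies in $O$ and no partial product has lost rank. This contradicts maximality and proves~(\ref{equ:saturated}).

Now take $G$ from Lemma~\ref{lem:stationary} and let $s=\rank G$. Put $\alpha_j=d-\rank P_j$ and $\beta_j=k-\rank S_j$, so that $\alpha_0=\beta_l=0$. Sylvester's rank inequality, applied twice to $P_{j-1}^\top GS_j^\top=0$, gives
\begin{equation}
\label{equ:sylvester}
s\le\alpha_{j-1}+\beta_j\qquad(1\le j\le l).
\end{equation}
If $j\le l-1$ and $\alpha_j>\alpha_{j-1}$, then~(\ref{equ:sylvester}) and~(\ref{equ:saturated}) give
\[
\alpha_j-\alpha_{j-1}\ \le\ \alpha_j+\beta_j-s\ =\ d+k-r-s-d_j .
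\]
So $\alpha_j-\alpha_{j-1}\le(d+k-r-s-d_j)_+$ for every hidden layer $j$. Summing over these layers gives $\alpha_{l-1}\le D(r+s)$. Finally, (\ref{equ:sylvester}) with $j=l$ gives $s\le\alpha_{l-1}$.
\end{proof}

\begin{lemma}
\label{lem:sufficient}
Suppose that the interior of $\partial F(0)$ contains a matrix $G$ of rank $s\ge1$, and that $s\le D(s)$. Then $F\circ\pi$ has a local minimum with product zero.
\end{lemma}

\begin{proof}
Orthogonal changes of the input and output coordinates can be absorbed into $W_1$ and $W_l$. By the singular value decomposition we may thus assume that $G=\sum_{t=1}^s\sigma_te_te_t^\top$, where $e_t$ denotes a standard basis vector of $\R^d$ or $\R^k$ as appropriate.

\emph{Step 1: a network made of disjoint wires.}
For each input $t\le d$ we will choose $a_t\in\{0,\ldots,l-1\}$. The input wire $t$ starts at input unit $t$ and occupies one unit in each of the layers $1,\ldots,a_t$. For each output $t\le k$ we will choose $b_t\in\{1,\ldots,l\}$. The output wire $t$ occupies one unit in each of the layers $b_t,\ldots,l-1$ and ends at output unit $t$.

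If at most $d_j$ wires meet each hidden layer $j$, we can place the wires on disjoint units. We give weight $1$ to each edge between consecutive units of a wire, and weight $0$ to all other edges. This defines a point $\theta$, and $\pi(\theta)=0$ because no path of nonzero weights joins an input to an output. Call a hidden layer \emph{full} if all of its units are occupied. We want the following property:
\begin{equation}
\label{equ:blocked}
\text{for each $t\le s$ there is a full layer $j$ with $a_t<j<b_t$.}
\end{equation}

\emph{Step 2: choosing the wires.}
Call the $m=d+k-2s$ wires with index $t>s$ \emph{spare}. If $h\le m$, let $h$ spare wires meet every hidden layer and let all other wires meet none. A narrowest hidden layer is then full, and~(\ref{equ:blocked}) holds.

Suppose that $h>m$. Let all spare wires meet every hidden layer. For each $t\le s$ we choose a nonempty interval $I_t=\{a_t+1,\ldots,b_t-1\}$ of hidden layers, which determines $a_t$ and $b_t$. If $c_j$ of these intervals contain $j$, then $m+s-c_j$ wires meet layer $j$. Put $f_j=m+s-d_j$. The wires fit if $c_j\ge f_j$ for all $j$, and layer $j$ is full if $c_j=f_j$. Note that $D(s)=\sum_j(f_j)_+$.

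Since $f_j<s$, the wires fit when every interval is $\{1,\ldots,l-1\}$. Among all choices of $s$ nonempty intervals for which they fit, take one of least total length. An interval with at least two elements contains a full layer, since otherwise we could shorten it. It remains to exclude an interval $\{j\}$ for which layer $j$ is not full.

Suppose there is such an interval. If another interval had at least two elements, we could delete $\{j\}$ and split the other interval in two. The wires would still fit and the total length would be smaller. So all the intervals are singletons, and
\[
\sum_ic_i=s\le D(s)=\sum_i(f_i)_+ .
\]
Since $c_i\ge(f_i)_+$ for every $i$, equality holds for every $i$. As $c_j\ge1$, we get $c_j=f_j$, so layer $j$ is full after all. This proves~(\ref{equ:blocked}).

\emph{Step 3: local minimality.}
Fix $t\le s$ and a layer $j$ as in~(\ref{equ:blocked}). Every unit of layer $j$ lies on a wire. Listing the units on input wires first, we have
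\[
P_j=\begin{pmatrix}A&0\end{pmatrix},\qquad S_j=\begin{pmatrix}0\\B\end{pmatrix}.
\]
The columns of $A$ are distinct standard basis vectors, and so are the rows of $B$; either block may be empty. Since $a_t<j<b_t$, we have $e_t^\top A=0$ and $Be_t=0$.

At a nearby point $\theta'$, the same partition of the units gives
\[
P_j'=\begin{pmatrix}A'&A''\end{pmatrix},\qquad S_j'=\begin{pmatrix}B''\\B'\end{pmatrix},\qquad\pi(\theta')=A'B''+A''B'.
\]
Let $q_t$ be the orthogonal projection of $e_t\in\R^d$ onto $\col(A')^\perp$, and let $p_t$ be the orthogonal projection of $e_t\in\R^k$ onto $\ker B'$. Then $q_t^\top\pi(\theta')p_t=0$. Because $A$ has full column rank and $B$ has full row rank, these projections are continuous at $\theta$. Thus $q_t\to e_t$ and $p_t\to e_t$ as $\theta'\to\theta$.

Do this for every $t\le s$, and put $G'=\sum_t\sigma_tq_tp_t^\top$. Then $\langle G',\pi(\theta')\rangle=0$ and $G'\to G$. Since $G$ is an interior point, $G'\in\partial F(0)$ for all $\theta'$ close to $\theta$. For these $\theta'$,
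\[
F(\pi(\theta'))\ \ge\ F(0)+\langle G',\pi(\theta')\rangle\ =\ F(0).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The inequality in the first part is Lemma~\ref{lem:necessary}. If $h\ge d+k-1-r$, then $D(r+s)=0$ for every $s\ge1$. The inequality then forces $G=0$, so $W$ minimizes $\cL$.

For the second part, the directional derivative in Equation~\ref{equ:expansion} is the support function of $\partial\cL(0)$. Hence
\[
\partial\cL(0)=\bigl\{-Z\operatorname{diag}(n_1,\ldots,n_k):\ \|z_c-\mu_c\|\le\epsilon\text{ for all }c\bigr\},
\]
and the least rank in this set is $s_\epsilon\ge1$. If a collapsed local minimum exists, Lemma~\ref{lem:necessary} gives an $s\ge s_\epsilon$ with $s\le D(s)$. Since $D$ is nonincreasing, $s_\epsilon\le D(s_\epsilon)$.

Conversely, regularity provides a $Z$ of rank $s_\epsilon$ with $\|z_c-\mu_c\|<\epsilon$ for all $c$. It corresponds to an interior point of $\partial\cL(0)$, so Lemma~\ref{lem:sufficient} applies when $s_\epsilon\le D(s_\epsilon)$.

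Finally, since $\epsilon<\epsilon_0$, there are $c$ and $v$ with $\langle\mu_c,v\rangle>\epsilon\|v\|_*$. By Equation~\ref{equ:expansion}, $\cL(\tau ve_c^\top)<\cL(0)$ for small $\tau>0$. Every architecture can represent this rank-one matrix, so no collapsed point is a global minimum.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:depth}}

We use two known results. By Danskin's theorem, $\partial\cL(W)$ is the convex hull of the matrices
\begin{equation}
\label{equ:danskin}
\sum_i(x_i+\delta_i)\bigl(W^\top(x_i+\delta_i)-y_i\bigr)^\top
\end{equation}
in which each $\delta_i$ attains the $i$th inner maximum. In particular, $\cL$ is differentiable wherever all these maximizers are unique. Second, \citet[Theorem 3]{Laurent18} prove that if $F$ is differentiable, not necessarily convex, and $h\ge\min(d,k)$, then $\nabla F(\pi(\theta))=0$ at every local minimum $\theta$ of $F\circ\pi$. The description of $\bar W$ below is the classical one of \citet{Baldi89}.

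\begin{proof}
Let $C_\epsilon$ be the set of nonzero $W$ for which some $G\in\partial\cL(W)$ satisfies $GW^\top=0$ and $W^\top G=0$. This set does not depend on the architecture. By Lemma~\ref{lem:stationary} with $j=1$ and $j=l$, it contains the product of every local minimum that is not collapsed. We claim that for all small $\epsilon$, the function $\cL$ is differentiable on a neighborhood of each point of $C_\epsilon$.

Suppose not, and take a sequence of counterexamples $(\epsilon,W,G)$ with $\epsilon\to0$. Since $\langle G,W\rangle=0$, the subgradient inequality gives
\[
\tfrac12\|XW-Y\|_F^2\le\cL(W)\le\cL(0)=n/2 .
\]
As $\rank X=d$, the matrices $W$ are bounded, and we may assume that $W\to\bar W$. By~(\ref{equ:danskin}), $G\to\bar G=X^\top X(\bar W-\widehat W)$.

If $\bar W=0$, then $\bar G=-X^\top Y$ has rank $k$. So $G$ eventually has rank $k$, and $GW^\top=0$ forces $W=0$, which is excluded. Hence $\bar W\ne0$.

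Let $\Pi$ be the orthogonal projection of $\R^k$ onto the row space of $\bar W$. The equation $\bar G\bar W^\top=0$ gives $\bar W=\widehat W\Pi$. The equation $\bar W^\top\bar G=0$ then gives $\Pi\Sigma(I-\Pi)=0$. So the range of $\Pi$ is invariant under $\Sigma$ and contains an eigenvector. By hypothesis, $\Pi\rho_i\ne0$ for all $i$. Since $\widehat W$ has rank $k$,
\[
\bar W(\bar W^\top x_i-y_i)=\widehat W\Pi\rho_i\ne0 .
\]
Consequently there is a neighborhood of $\bar W$ on which, for all small $\epsilon$ and all $i$, the vector $b_i=W(W^\top x_i-y_i)$ satisfies $\|b_i\|_2>2\epsilon\|W\|_{\mathrm{op}}^2$.

Fix $W$ in this neighborhood. Up to a constant, the $i$th inner objective is $\psi(\delta)=\frac12\|W^\top\delta\|_2^2+\langle b_i,\delta\rangle$. Its gradient has norm greater than $\epsilon\|W\|_{\mathrm{op}}^2$ throughout the ball $\|\delta\|_2\le\epsilon$. So any maximizer $\delta_i$ lies on the boundary sphere and satisfies $\nabla\psi(\delta_i)=\lambda\delta_i$ with $\lambda>\|W\|_{\mathrm{op}}^2$. The function $\psi(\delta)-\frac\lambda2\|\delta\|_2^2$ is then strictly concave, and $\delta_i$ is its unique maximizer. Hence $\delta_i$ is the only maximizer of $\psi$ on the sphere. It follows that $\cL$ is differentiable on the neighborhood. This contradiction proves the claim.

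Choose $\epsilon_1$ so that the claim holds and $s_\epsilon=k$ for all $\epsilon<\epsilon_1$. These radii are regular and smaller than $\epsilon_0$. Let $\theta$ be a local minimum with $W=\pi(\theta)\ne0$. Multiplying $\cL$ by a smooth cutoff gives an everywhere differentiable function that agrees with $\cL$ near $W$. The theorem of Laurent and von Brecht yields $\nabla\cL(W)=0$, so $\theta$ is a global minimum. Thus every spurious local minimum is collapsed. By Theorem~\ref{thm:main}, one exists exactly when $k\le D(k)=\sum_j(d-d_j)_+$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:binary}}

\begin{proof}
Let $\theta$ be a local minimum with $\pi(\theta)\ne0$. Then the vector $S_1$ is nonzero, so the linear map $W_1\mapsto W_1S_1$ is surjective and hence open. Therefore $\pi(\theta)$ is a local minimizer of the convex function $\cL$, and so a global one. Thus all spurious local minima are collapsed. If $\epsilon\ge\epsilon_0$, collapsed points are optimal, which proves the first part. From now on let $\epsilon<\epsilon_0$, so that no collapsed point is optimal.

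Suppose that $\theta$ is collapsed and that layer $j$ satisfies the two conditions. Then $\epsilon\|P_jb\|_*-\langle\mu_1,P_jb\rangle>0$ for every unit vector $b$. By compactness, this quantity has a positive lower bound that remains valid for all matrices near $P_j$. Since $\pi(\theta')\in\col(P_j')$, Equation~\ref{equ:expansion} gives a $c>0$ such that
\begin{equation}
\label{equ:sharp}
\cL(\pi(\theta'))\ \ge\ \cL(0)+c\,\|\pi(\theta')\|_2\qquad\text{for all $\theta'$ near $\theta$.}
\end{equation}
So $\theta$ is a local minimum.

Conversely, let $\theta$ be a collapsed local minimum. Let $j$ be the largest index in $\{0,\ldots,l-1\}$ with $\rank P_j=d_j$. We first arrange that $S_{j+1}\ne0$. Starting from $S_l=1$, consider $i=l-1,\ldots,j+1$ in turn, and suppose that $S_{i+1}\ne0$. If $S_i=0$, choose a nonzero $z\in\ker P_i$ and add $\tau zS_{i+1}^\top$ to $W_{i+1}$, with $\tau>0$ small. This makes $S_i$ a nonzero multiple of $z$, keeps the product zero, and leaves $W_1,\ldots,W_i$ unchanged.

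We obtain a collapsed point, as close to $\theta$ as we like, with the same $P_j$ and with $S_{j+1}\ne0$. At this point $S_j=0$, because $P_j$ is injective. For any $b\in\R^{d_j}$, adding $\tau bS_{j+1}^\top$ to $W_{j+1}$ makes the product $\tau\|S_{j+1}\|_2^2P_jb$.

If $j=0$, take $b\in\Int K$. The loss drops below $\cL(0)$ for small $\tau>0$, a contradiction. So $j\ge1$. Suppose that some $v=P_jb$ is a nonzero point of $K$. Since $\Int K$ is dense in $K$, there is an arbitrarily small matrix $E$ with $(I+E)v\in\Int K$. If we also replace $W_1$ by $(I+E)W_1$, the loss again drops below $\cL(0)$ for small $\tau>0$. Hence $\col(P_j)\cap K=\{0\}$.

Finally, every $\epsilon\in(0,\epsilon_0)$ is regular and has $s_\epsilon=1$. By Theorem~\ref{thm:main}, a collapsed local minimum exists exactly when $\sum_j(d-d_j)_+\ge1$, that is, when $h<d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unique}}

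\begin{proof}
By the definition of the dual norm,
\[
\cL(w)=\frac12\sum_i\varphi_i(w)^2,\qquad\varphi_i(w)=|x_i^\top w-y_i|+\epsilon\|w\|_*>0 .
\]
In particular $\cL$ is coercive and has a minimizer. Suppose that $\cL$ is affine on a segment. Each convex function $\varphi_i^2$ is then affine there. For two points $u,u'$ of the segment,
\[
\frac{\varphi_i(u)^2+\varphi_i(u')^2}2=\varphi_i\Bigl(\frac{u+u'}2\Bigr)^2\le\Bigl(\frac{\varphi_i(u)+\varphi_i(u')}2\Bigr)^2,
\]
which forces $\varphi_i(u)=\varphi_i(u')$. So each $\varphi_i$ is constant on the segment, and its two convex summands are both affine there.

For the first part, a strictly convex norm is affine on a segment only if the segment lies on a ray from the origin. Write this ray as $\{tv:t\ge0\}$ with $\|v\|_*=1/\epsilon$. Then
\[
\varphi_i(tv)=|t\,y_ix_i^\top v-1|+t .
\]
This is constant on a nondegenerate interval of $t\ge0$ if and only if $y_ix_i^\top v=1$ and the interval lies in $[0,1]$. The description of the segments follows, and $\cL=\cL(0)$ on each of them.

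If there are two minimizers, then $\cL$ is constant on the segment between them. So $V\ne\emptyset$ and $0$ is a minimizer, which gives $\epsilon\ge\epsilon_0$. On the other hand, any $v\in V$ satisfies $1=\langle\mu_1,v\rangle\le\epsilon_0/\epsilon$. Hence $\epsilon=\epsilon_0$. Conversely, if $\epsilon=\epsilon_0$ and $v\in V$, then every point of $[0,v]$ is a minimizer.

For the second part, let $X_J$ denote the columns of $X$ indexed by $J$. Almost every $X$ has the following two properties, because they can fail only on the zero sets of finitely many nonzero polynomials.
\begin{enumerate}
\item[(a)] If $|J|=n+1$, the row space of $X_J$ contains no vector of $\{\pm1\}^J$.
\item[(b)] If $1\le|J|\le n$, $\sigma\in\{\pm1\}^n$, and $z\in\{\pm1\}^J$, then $X_J+\epsilon\sigma z^\top$ is injective.
\end{enumerate}
Let $w$ and $w'$ be minimizers, possibly equal, and let $\bar w$ be their midpoint. The condition $0\in\partial\cL(\bar w)$ gives $X^\top\xi+\epsilon\bigl(\sum_i\varphi_i(\bar w)\bigr)z=0$ for some $\xi\in\R^n$ and some $z$ with $\|z\|_\infty\le1$ and $z^\top\bar w=\|\bar w\|_1$. So $z$ lies in the row space of $X$. By (a), the set $J=\{j:|z_j|=1\}$ has at most $n$ elements.

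The $L_1$-norm is affine on $[w,w']$, so $z^\top w=\|w\|_1$ and $z^\top w'=\|w'\|_1$. Both vectors are therefore supported in $J$. Each absolute residual is also affine on $[w,w']$, so there is a sign $\sigma_i$ with $|x_i^\top u-y_i|=\sigma_i(x_i^\top u-y_i)$ for all $u\in[w,w']$. The equations $\varphi_i(w)=\varphi_i(w')$ now read
\[
(X_J+\epsilon\sigma z_J^\top)(w-w')_J=0 .
\]
By (b), $w=w'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flow}}

Write $w(t)=\pi(\theta(t))$ and $\ell(t)=\cL(w(t))$. Both are locally absolutely continuous. Fix a time $t$ at which both are differentiable and the flow equation holds. By the subgradient inequality, $t'\mapsto\ell(t')-\langle g(t),w(t')\rangle$ is minimized at $t'=t$. Hence $\dot\ell=\langle g,\dot w\rangle=-\langle\zeta,H\zeta\rangle$. In particular, almost everywhere,
\begin{equation}
\label{equ:energy}
-\dot\ell\ge\lambda_-\|\zeta\|_2^2,\qquad\|\dot\theta\|_2\le\lambda_+\|\zeta\|_2,\qquad\|\dot\theta\|_2^2\le-\lambda_+\dot\ell .
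\end{equation}

\begin{lemma}
\label{lem:below}
If a descent flow has $\ell(t_0)<\cL(0)$ for some $t_0$, then $\ell(t)\to\min\cL$.
\end{lemma}

\begin{proof}
The loss is nonincreasing. So for $t\ge t_0$, the vector $w(t)$ stays in a compact set that does not contain $0$. Let $w^*$ be a minimizer and put $\Delta=\ell-\cL(w^*)$. Then $\Delta\le\langle g,w-w^*\rangle\le C\|g\|_2$ for a constant $C$.

By Cauchy--Schwarz and~(\ref{equ:energy}), $\|\theta(t)-\theta(0)\|_2^2\le\lambda_+\ell(0)\,t$. Thus $\|W_1\|_{\mathrm{op}}^2=O(1+t)$. The $W_1$-component of $\zeta$ is $gS_1^\top$, and $w=W_1S_1$, so
\[
\|\zeta\|_2\ \ge\ \|g\|_2\|S_1\|_2\ \ge\ \|g\|_2\|w\|_2/\|W_1\|_{\mathrm{op}} .
\]
Together these bounds give $\dot\Delta\le-c\Delta^2/(1+t)$ for some $c>0$ and almost every $t\ge t_0$. Since $1/(1+t)$ is not integrable, the nonincreasing function $\Delta\ge0$ tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
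Almost surely $\dim U=\min(h,d)$. By the rotational invariance of $W_1$, the subspace $U$ has the same law as the span of $\min(h,d)$ independent standard Gaussian vectors.

We claim that almost surely either $U\cap K=\{0\}$ or $U$ meets $\Int K$. Add the Gaussian vectors one at a time. Suppose that the current span $U'$ meets $K$ only at $0$, and that adding the next vector $\xi$ changes this. Then $\xi\in\pm(K+U')$. The convex set $K+U'$ has interior $\Int K+U'$ and a boundary of measure zero. So, outside an event of probability zero, $\xi\in\pm(\Int K+U')$ and the new span meets $\Int K$. This proves the claim.

Let $\theta_0=(W_1,\ldots,W_{l-1},0)$, and let $O$ be a ball of sufficiently small radius $R$ around $\theta_0$. The $W_l$-component of $\zeta$ is $P_{l-1}^\top g$. Whenever its norm is at least $\gamma>0$, (\ref{equ:energy}) gives
\begin{equation}
\label{equ:length}
-\dot\ell\ge\lambda_-\gamma^2\qquad\text{and}\qquad-\dot\ell\ge\frac{\lambda_-\gamma}{\lambda_+}\|\dot\theta\|_2 .
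\end{equation}

\emph{Case 1: $U\cap K=\{0\}$.}
Then $h<d$. At a narrowest hidden layer $j$, the matrix $P_j$ has rank $h=d_j$ and column space $U$. So~(\ref{equ:sharp}) holds on $O$. Also, on $O$ the matrix $P_{l-1}$ has rank exactly $h$, and its nonzero singular values are at least some $\sigma>0$. We can therefore write $w=P_{l-1}u$ with $\|u\|_2\le\|w\|_2/\sigma$, and
\[
c\|w\|_2\le\cL(w)-\cL(0)\le\langle g,w\rangle\le\|P_{l-1}^\top g\|_2\,\|w\|_2/\sigma .
\]
Hence~(\ref{equ:length}) holds with $\gamma=c\sigma$ as long as $\theta\in O$ and $w\ne0$.

During this period $\ell\ge\cL(0)$. So its duration and the distance traveled are at most a constant times $\ell(0)-\cL(0)=O(\eta)$. For small $\eta$, the flow therefore reaches $w=0$ in finite time at an interior point of $O$. By~(\ref{equ:sharp}) this point is a local minimum, and it is spurious because $\epsilon<\epsilon_0$. The loss cannot decrease further within $O$, so by~(\ref{equ:energy}) the flow never moves again.

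\emph{Case 2: $U$ meets $\Int K$.}
Choose $u$ such that $\cL(P_{l-1}u)<\cL(0)$ at $\theta_0$. By continuity there is a $c>0$ such that, on $O$,
\[
\langle P_{l-1}^\top g,\,W_l-u\rangle=\langle g,\,w-P_{l-1}u\rangle\ge\cL(w)-\cL(P_{l-1}u)\ge c .
\]
Since $W_l-u$ is bounded on $O$, (\ref{equ:length}) holds throughout $O$ for some $\gamma>0$. The loss is nonnegative, so the flow leaves $O$ in finite time. By then the loss has decreased by at least $\lambda_-\gamma(R-\eta)/\lambda_+$. For small $\eta$ this exceeds $\ell(0)-\cL(0)$, and Lemma~\ref{lem:below} applies.

It remains to compute the probabilities. If $h\ge d$, then $U=\R^d$ almost surely, and $K\neq\{0\}$. If $h<d$ and the norm is Euclidean, then $U\cap K=\{0\}$ exactly when the projection of $\mu_1$ onto $U$ has length less than $\epsilon$. The squared length of the projection of the unit vector $\mu_1/\epsilon_0$ onto a uniformly random $h$-dimensional subspace has distribution $\operatorname{Beta}\bigl(\frac h2,\frac{d-h}2\bigr)$.
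\end{proof}

\section{A Correction}
\label{sec:correction}

Suppose that $Xw=y$ is consistent and $\epsilon<1/\|X^\dagger y\|_2$. The second case of Theorem~5 in \citet{Khoury19} asserts that the $L_2$-objective then fails to be strictly convex along exactly two segments. By Theorem~\ref{thm:unique}, the maximal such segments are $[0,X^\dagger y+u]$, where
\[
Xu=0\qquad\text{and}\qquad\|u\|_2^2=\epsilon^{-2}-\|X^\dagger y\|_2^2 .
\]
There are two of them when the nullspace of $X$ has dimension one. There are none when it has dimension zero, and a whole sphere of them when it has dimension at least two. His conclusion that the minimizer is unique for $\epsilon\ne1/\|X^\dagger y\|_2$ is unaffected.

\end{document}
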